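\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2.8cm,right=2.8cm,top=2.5cm,bottom=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}

\title{Mixing by alternating cellular flows under the common kernel condition: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the feasibility theorem of Hu, Lai, and Wu: if two cellular flows on the unit square have only the constants as common invariant functions, then switching between them finitely many times, with unrestricted amplitude, brings any square-integrable scalar arbitrarily close to its mean in the mix-norm by a prescribed time. The earlier proofs determine the long-time limit of each flow, apply the von Neumann alternating-projection theorem, and approximate products of projections by products of flows. Our argument needs none of these steps. We take the element of least norm in the closed convex hull of the functions $f(x)f(y)$, where $f$ is the centered part of a reachable state. This element vanishes because almost every two streamlines have incommensurable periods, and the theorem follows.
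\end{abstract}

\noindent{\bf Keywords.} Fluid mixing, cellular flows, switching control, feasibility, two-point motion

\section{Introduction}

This note concerns the control of a passive scalar by switching between two steady cellular flows. Without diffusion, an incompressible flow only rearranges the values of the scalar, so mixing must be measured in a weak norm. A single cellular flow cannot mix every scalar, since it leaves its own Hamiltonian unchanged. The question is whether two of them can.

Hu, Lai, and Wu \cite{HLW} met this question in their least action formulation of mixing, where kinetic energy is minimized over the controls that reduce the mix-norm by a given factor. Their main result \cite[Theorem~2.1]{HLW} states that such controls exist whenever two of the available flows share no nonconstant invariant function. Our aim is to prove this theorem directly from textbook facts.

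\subsection{Motivation from the two-point motion}

The proof in \cite{HLW} has three stages. First, a scalar transported by one flow is shown to converge to its projection onto the invariant functions of that flow. This rests on the stationary phase estimate of Bru\`e, Coti Zelati, and Marconi \cite[Theorem~3]{BCM}, together with the mean ergodic theorem and a density argument. Second, von Neumann's theorem shows that alternating the two projections leads to the mean. Third, a product of projections is approximated by a product of flows, using a telescoping identity and durations chosen in reverse order. Hu \cite{Hu} has since extended this scheme to compact families of data and to pairs of fields constructed on general domains. There the first stage is qualitative, using action-angle coordinates and the Riemann--Lebesgue lemma, and the other two stages are retained.

We start instead from the fact that the squared mix-norm of $f$ is a \emph{linear} functional of $f(x)f(y)$. We may therefore take convex combinations of these products, and convexity supplies at once a function of $(x,y)$ that is invariant when both points move with either flow. It only remains to see that this function is zero. No long-time limit is taken, and there are no errors to propagate from one switch to the next.

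The general ideas here are classical. Obtaining a fixed point as the element of least norm in an invariant convex set goes back to Alaoglu and Birkhoff \cite{AB}. Testing weak mixing on the product space goes back to Koopman and von Neumann \cite{KvN}; see Bergelson and Rosenblatt \cite{BR} for general groups. The two-point motion is also a standard tool for mixing by random flows (e.g., \cite{BBP,BCG,CHV}). Our contribution is the observation that, for cellular flows, an invariant of the two-point motion is invariant in each point separately (Lemma~\ref{lem:two}), so that these ideas apply under the common kernel condition alone.

\subsection{Mix-norm}

Let $\Omega=(0,1)^2$ and $\X=(H^1(\Omega))'$. Functions are real valued, $(\cdot,\cdot)$ is the $L^2$ inner product on $\Omega$ or on $\Omega\times\Omega$, and $(f\otimes f)(x,y)=f(x)f(y)$. As in \cite{HLW}, the mix-norm is given by $\|f\|_\X^2=(\mathcal A^{-1}f,f)$, where $\mathcal A=-\Delta+1$ with Neumann boundary conditions. The normalized products $e_\nu$ of $\cos(\nu_1\pi x_1)$ and $\cos(\nu_2\pi x_2)$, $\nu\in\mathbb N_0^2$, form an orthonormal eigenbasis of $\mathcal A$, with eigenvalues $\lambda_\nu=1+\pi^2|\nu|^2$. Hence
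\begin{equation}\label{eq:G}
\|f\|_\X^2=\sum_\nu\lambda_\nu^{-1}(f,e_\nu)^2=(G,f\otimes f),
\qquad
G:=\sum_\nu\lambda_\nu^{-1}e_\nu\otimes e_\nu ,
\end{equation}
for $f\in L^2(\Omega)$. Here $G\in L^2(\Omega\times\Omega)$, because $\sum_\nu\lambda_\nu^{-2}<\infty$.

\subsection{Cellular flows and the control system}

For $k\geq1$, the cellular Hamiltonian and its velocity field are
\[
H_k=\frac{1}{k\pi}\sin(k\pi x_1)\sin(k\pi x_2),
\qquad
b_k=\nabla^\perp H_k=
\begin{bmatrix}
-\sin(k\pi x_1)\cos(k\pi x_2)\\
\cos(k\pi x_1)\sin(k\pi x_2)
\end{bmatrix}.
\]
A control $\mathbf u\in U_{\rm ad}=(L^2(0,t_f))^N$ acts on the scalar through
\begin{equation}\label{eq:transport}
\partial_t\theta+\sum_{k=1}^Nu_k(t)\,b_k\cdot\nabla\theta=0,
\qquad \theta(0)=\theta_0 .
\end{equation}
The field $b_k$ is bounded, real analytic, and divergence free on $\mathbb R^2$, and it is tangent to the grid lines $x_j\in k^{-1}\mathbb Z$. Its flow $\Phi_k^s$ is thus defined for all $s\in\mathbb R$, preserves area, and maps $\Omega$ onto itself. Activating $b_k$ alone with amplitude $\alpha>0$ for a time $s/\alpha$ replaces a state $f$ by
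\[
S_k(s)f:=f\circ\Phi_k^{-s}.
\]
This operator fixes constants and preserves both the $L^2$ norm and the mean $\bar f=\int_\Omega f\,dx$.

\subsection{Organization}

Section~\ref{sec:statement} states the feasibility theorem. Section~\ref{sec:proof} contains its complete proof, and Section~\ref{sec:conclusion} closes with comments on the scope of the argument.

\section{Feasibility of the problem}\label{sec:statement}

Following \cite{HLW}, we set
\[
\ker(b_k\cdot\nabla)=\{g\in L^2(\Omega):(g,b_k\cdot\nabla\varphi)=0\text{ for all }\varphi\in H^1(\Omega)\}.
\]
By density, it is enough to test with $\varphi\in C^\infty(\overline\Omega)$.

\begin{theorem}[Feasibility by alternating cellular flows]\label{thm:main}
Let $N\geq2$, and let $I,J\in\{1,\dots,N\}$ be distinct indices with
\begin{equation}\label{eq:kernel}
\ker(b_I\cdot\nabla)\cap\ker(b_J\cdot\nabla)=\operatorname{span}\{1\}.
\end{equation}
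Given $\theta_0\in L^2(\Omega)$, $t_f>0$, and $0<r<1$, there is a nonnegative piecewise-constant control $\mathbf u\in U_{\rm ad}$, which activates $b_I$ and $b_J$ in turn on finitely many intervals, such that the solution of \eqref{eq:transport} satisfies
\begin{equation}\label{eq:terminal}
\|\theta(t_f)-\bar\theta_0\|_\X\leq r\|\theta_0-\bar\theta_0\|_\X .
\end{equation}
In particular, the set of feasible controls is nonempty.
\end{theorem}

This contains \cite[Theorem~2.1]{HLW}, which is stated for $\theta_0\in H^1(\Omega)$. The common kernel condition \eqref{eq:kernel} is the hypothesis made there. The pair $(b_1,b_2)$ is an example \cite[Lemma~7.3]{HLW}, although our proof does not use this.

\section{Feasibility of switching controls}\label{sec:proof}

The proof uses two lemmas about a single flow. In both, $k$ is fixed and we write $H$, $b$, $\Phi$ for $H_k$, $b_k$, $\Phi_k$. A \emph{period} of a point $x$ is any $T>0$ with $\Phi^Tx=x$. We recall two standard facts: the flow of a real analytic field depends analytically on the initial point \cite[Chapter~1]{CL}, and a real analytic function on $\mathbb R^2$ that is not identically zero vanishes only on a null set \cite{Mit}.

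\begin{lemma}\label{lem:periods}
Almost every $x\in\Omega$ has a period. For each $\tau>0$, the points having $\tau$ as a period form a null set.
\end{lemma}

\begin{proof}
Away from the grid lines and the cell centers we have $0<|H|<1/(k\pi)$ and $\nabla H\neq0$. The component of a level set of $H$ through such a point is therefore a smooth closed curve inside one cell. The field $b$ is tangent to this curve and does not vanish on it, so the point has a period.

The function $x\mapsto|\Phi^\tau x-x|^2$ is real analytic on $\mathbb R^2$. It is positive on the invariant segment $(0,1/k)\times\{0\}$, where $\dot x_1=-\sin(k\pi x_1)<0$. Hence its zero set is null.
\end{proof}

The second lemma comes down to the ergodicity of an irrational rotation of the circle.

\begin{lemma}\label{lem:two}
Suppose that $F\in L^2(\Omega\times\Omega)$ satisfies, for every $s>0$,
\begin{equation}\label{eq:inv}
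F(\Phi^{-s}x,\Phi^{-s}y)=F(x,y)\quad\text{for almost every }(x,y).
\end{equation}
Then $F(\cdot,y)\in\ker(b\cdot\nabla)$ for almost every $y\in\Omega$.
\end{lemma}

\begin{proof}
Take a Borel representative of $F$. Since $\Phi^s$ is invertible and preserves area, \eqref{eq:inv} holds for every $s\in\mathbb R$. Replacing $x$ by $\Phi^sx$ and using Fubini's theorem, we get
\begin{equation}\label{eq:swap}
F(\Phi^sx,y)=F(x,\Phi^{-s}y)\quad\text{for almost every }(s,x,y).
\end{equation}
As functions of $s$, the left side has the period of $x$ and the right side has the period of $y$. We show that this forces them to be constant.

For almost every $y$, the function $g:=F(\cdot,y)$ is in $L^2(\Omega)$, the point $y$ has a period $\tau$, and \eqref{eq:swap} holds for almost every $(s,x)$. Fix such a $y$. By Lemma~\ref{lem:periods}, almost every $x$ has a period $T$ and has none of $\tau,2\tau,3\tau,\dots$ as a period. Then $\tau/T$ is irrational. Also, for almost every $x$, the $T$-periodic function $h(s):=g(\Phi^sx)$ is locally square integrable, by area preservation and Fubini's theorem, and satisfies $h(s+\tau)=h(s)$ almost everywhere, by \eqref{eq:swap}. Its Fourier coefficients thus obey
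\[
\widehat h(n)=e^{2\pi in\tau/T}\,\widehat h(n),\qquad n\in\mathbb Z,
\]
and vanish for $n\neq0$. So $h$ is almost everywhere equal to the constant $c(x):=\int_0^1g(\Phi^sx)\,ds$.

By Fubini's theorem again, $g\circ\Phi^s=c$ in $L^2(\Omega)$ for almost every $s$. For these $s$ and any $\varphi\in C^\infty(\overline\Omega)$, we have $(g,\varphi\circ\Phi^{-s})=(c,\varphi)$. The left side is smooth in $s$, hence constant, and differentiating it at $s=0$ gives $(g,b\cdot\nabla\varphi)=0$.
\end{proof}

We now apply Lemma~\ref{lem:two} to both flows, with the same $F$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $q_0=\theta_0-\bar\theta_0$. If $q_0=0$, every control satisfies \eqref{eq:terminal}, so assume $q_0\neq0$. Let $\mathcal U$ be the set of products
\[
U=S_{i_m}(s_m)\cdots S_{i_1}(s_1),\qquad m\geq2,\quad s_1,\dots,s_m>0,
\]
whose indices alternate between $I$ and $J$. Let $\mathcal C$ be the closed convex hull in $L^2(\Omega\times\Omega)$ of
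\[
\{Uq_0\otimes Uq_0:U\in\mathcal U\}.
\]
As a nonempty closed convex subset of a Hilbert space, $\mathcal C$ has a unique element $F$ of least norm.

We claim that $F=0$. For $k\in\{I,J\}$ and $s>0$, composition with $(x,y)\mapsto(\Phi_k^{-s}x,\Phi_k^{-s}y)$ is a linear isometry of $L^2(\Omega\times\Omega)$. It acts on $Uq_0\otimes Uq_0$ by replacing $U$ with $S_k(s)U\in\mathcal U$, so it maps $\mathcal C$ into itself. By uniqueness, it fixes $F$. Lemma~\ref{lem:two} and \eqref{eq:kernel} now show that $F(\cdot,y)$ is constant for almost every $y$. This constant is zero. Indeed, each $Uq_0$ has mean zero, so $\mathcal C$ lies in the closed subspace of functions $W$ with $\int_\Omega W(x,\cdot)\,dx=0$.

Thus $0\in\mathcal C$. In particular, $\mathcal C$ is not contained in the closed half-space $\{W:(G,W)\geq r^2\|q_0\|_\X^2\}$, and so some $Uq_0\otimes Uq_0$ lies outside it. By \eqref{eq:G}, this means that
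\[
\|Uq_0\|_\X<r\|q_0\|_\X .
\]

It remains to scale the amplitude, as in \cite{HLW}. For this $U$, set $\alpha=(s_1+\dots+s_m)/t_f$. For $j=1,\dots,m$ in order, activate $b_{i_j}$ alone with amplitude $\alpha$ for a time $s_j/\alpha$. These times add up to $t_f$, the control is bounded and hence admissible, and $\theta(t_f)-\bar\theta_0=Uq_0$. This proves \eqref{eq:terminal}.
\end{proof}

The same proof recovers, for cellular pairs, the uniformity over compact families found by Hu \cite[Theorem~2.5]{Hu}.

\begin{corollary}[Compact families]\label{cor:compact}
Assume \eqref{eq:kernel}, and let $\mathcal K\subset L^2(\Omega)$ be compact. For all $t_f,\varepsilon>0$, a single control of the form in Theorem~\ref{thm:main} gives $\|\theta(t_f)-\bar\theta_0\|_\X<\varepsilon$ for every $\theta_0\in\mathcal K$.
\end{corollary}

\begin{proof}
Choose mean-zero functions $q_1,\dots,q_p$ forming an $\varepsilon/2$-net in $L^2(\Omega)$ for $\{\theta_0-\bar\theta_0:\theta_0\in\mathcal K\}$. Repeat the preceding proof with $\sum_jUq_j\otimes Uq_j$ in place of $Uq_0\otimes Uq_0$. Again $0\in\mathcal C$, so some $U\in\mathcal U$ satisfies $\sum_j\|Uq_j\|_\X^2<\varepsilon^2/4$. Since $\|Uf\|_\X\leq\|f\|_{L^2}$ for all $f\in L^2(\Omega)$, the triangle inequality completes the proof.
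\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the common kernel condition, feasibility by alternating cellular flows follows from one convexity argument and two qualitative properties of each flow: almost every trajectory is periodic, and no period is shared by a set of positive area. Neither a mixing estimate nor the long-time behavior of an individual flow is needed.

Like the proofs in \cite{HLW,Hu}, ours gives no bound on the number of switches, the amplitude, or the kinetic energy. It also does not reprove the single-flow decay rate of \cite{BCM}, which it bypasses. Estimating the control cost in terms of $r$ by this route would require a quantitative form of Lemma~\ref{lem:two} and of \eqref{eq:kernel}.

\end{document}
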